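# Covering many symmetric skew-supermodular functions with one hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernáth and Király proved that if two symmetric skew-supermodular functions with equal maxima can be covered separately within a degree bound $m$, then one hypergraph covers both within $m$. We study what is lost when there are more functions. Any number of them can be covered together within $5m$, and we show by an example, which uses a large number of functions, that 5 cannot be replaced by any smaller constant. For $t$ functions the degree bound $\frac{2t}{t+1}m+12t+6$ also suffices. If any additive term depending on $t$ is allowed, the coefficient $\frac{2t}{t+1}$ is best possible exactly when a Hadamard matrix of order $t+1$ exists. All our examples have equal maxima and come from global edge-connectivity augmentation of graphs.

## 1 Introduction

This paper examines how far a theorem of Bernáth and Király (Theorem 2.1 below) on covering two set functions extends to three or more functions. The motivating problem is to raise the edge-connectivity of several networks by adding the same hyperedges to each.

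Let $V$ be a finite set. A function $p:2^V\to\mathbb Z\cup\{-\infty\}$ is *symmetric* if $p(X)=p(V-X)$ for all $X$. It is *skew-supermodular* if all $X,Y\subseteq V$ satisfy
$$p(X)+p(Y)\le\max\{p(X\cap Y)+p(X\cup Y),\ p(X-Y)+p(Y-X)\}.$$
Two sets *cross* if they divide $V$ into four nonempty parts. A family is *cross-free* if no two members cross, and *laminar* if any two members are disjoint or nested.

Hypergraphs may have parallel hyperedges, and hyperedges with fewer than two nodes are always discarded. A hyperedge *enters* $X$ if it meets both $X$ and $V-X$. We write $d_H(X)$ for the number of hyperedges of $H$ entering $X$, and $d_H(v)=d_H(\{v\})$ for the degree of $v$. The *total size* of $H$ is the sum of its degrees, and $H$ *covers* $p$ if $d_H\ge p$. For a vector $m$ we put $m(X)=\sum_{v\in X}m(v)$.

An *instance* consists of symmetric skew-supermodular functions $p_1,\dots,p_t$ and a vector $m\in\mathbb Z_+^V$ such that $p_i(X)\le m(X)$ for all $i$ and $X$. By a theorem of Szigeti [17], this condition means that each $p_i$ on its own can be covered by a hypergraph with degrees at most $m$. A *cover* of the instance is a hypergraph covering every $p_i$. The instance has *equal maxima* if $\max_Xp_i(X)$ does not depend on $i$.

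The earlier results on simultaneous covering that we know of concern two requirements. Jordán [10] treated the global edge-connectivity of two graphs. Bernáth and Király [2] showed that an instance with $t=2$ and equal maxima has a cover with degrees at most $m$. Bérczi, Chandrasekaran, Király and Kulkarni [1] gave a strongly polynomial version of this, assuming a suitable maximization oracle. For $t$ functions with equal maxima, grouping them in pairs gives the degree bound $\lceil t/2\rceil m$.

Our main result is that the best factor valid for all $t$ is exactly 5. In Subsection 2.1 we give an instance with equal maxima and $m\equiv1$ in which every cover has a node of degree at least 5 (Theorem 2.4). In Subsection 2.2 we prove that $5m$ is always enough (Theorem 2.6).

When the number of functions is fixed and $m$ is large, the factor drops below 2. In Subsection 2.3 we prove the degree bound $\frac{2t}{t+1}m+12t+6$, and show that the coefficient is optimal if and only if there is a Hadamard matrix of order $t+1$ (Theorem 2.11). In particular, a third function already raises the optimal coefficient from 1 to $3/2$. Section 3 gives consequences for connectivity augmentation and for the total size.

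## 2 Results

We start from the following theorem, stated here with an upper bound on the degrees.

**Theorem 2.1** ([2, Corollary 3.5]). *Every instance with two functions and equal maxima has a cover $H$ with $d_H(v)\le m(v)$ for all $v\in V$.*

By symmetry, every instance satisfies
$$p_i(X)\le\min\{m(X),\,m(V-X)\}\qquad\text{for all } i \text{ and } X.\tag{1}$$

Our examples are built from one kind of function. For a graph $G$ on $V$ and an integer $k\ge1$, let $p_{G,k}(X)=k-d_G(X)$ for $\emptyset\ne X\ne V$, and let $p_{G,k}(\emptyset)=p_{G,k}(V)=0$. This function is symmetric and skew-supermodular, and $H$ covers it exactly when $G+H$ is $k$-edge-connected (see [2, Subsection 3.1]).

### 2.1 Degree four is not enough

The example depends on a bound for bisections.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. If a hypergraph $H$ has an even number $n$ of nodes and all its degrees are at most 4, then some set $A$ of $n/2$ nodes satisfies $d_H(A)\le0.492\,n+C\sqrt n$.*

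We will split the nodes according to the signs of correlated Gaussian variables. Lyons [11], building on the Gaussian waves of Csóka, Gerencsér, Harangi and Virág [5], did this for locally tree-like regular graphs. Räty and Tomon [15] used such rounding to bound the bisection width of hypergraphs, with unspecified constants. For 4-regular graphs, Monien and Preis [13] proved the bound $(0.4+o(1))n$ by other means.

We need a constant below $1/2$ for hypergraphs that may have short cycles and hyperedges of mixed sizes. To handle both, we use square roots of random walk probabilities as coefficients. With this choice, the meeting of different walks can only increase the correlations.

For $0\le\rho<1$, let $P_r(\rho)$ be the probability that $r$ jointly Gaussian standard variables with all correlations equal to $\rho$ are all positive. We use three classical facts.

* If all correlations are at least $\rho$, then the probability that all $r$ variables are positive is at least $P_r(\rho)$ (Slepian [16]). In particular $P_r$ is nondecreasing.
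* We have $P_2(\rho)=\frac12-\frac{\arccos\rho}{2\pi}$, $\ P_3(\rho)=\frac12-\frac{3\arccos\rho}{4\pi}$ and $P_r(\frac12)=\frac1{r+1}$.
* For $r\ge4$, Plackett's identity [14] gives
$$P_r'(\rho)=\binom r2\frac{1}{2\pi\sqrt{1-\rho^2}}\;P_{r-2}\Big(\frac{\rho}{1+2\rho}\Big).$$
Here $\rho/(1+2\rho)$ is the correlation that remains after conditioning on two of the variables.

Put
$$\kappa_r=\frac{2\sqrt{3(r-1)}+r-2}{4(r-1)}.$$

**Lemma 2.3.** *Let $2\le r\le8$, and let $Z_1,\dots,Z_r$ be jointly Gaussian standard variables with all correlations at least $0.99\,\kappa_r$. The probability that they do not all have the same sign is at most $0.123\,r$.*

*Proof.* If all correlations are at least $\rho$, the probability is at most $1-2P_r(\rho)$. We may take $\rho=0.72$ for $r=2,3$, $\rho=0.66$ for $r=4$, $\rho=0.6$ for $r=5$, and $\rho=0.5$ for $r=6,7,8$.

For $r=2,3$ the resulting bound is $r\arccos(0.72)/(2\pi)<0.77r/(2\pi)<0.123r$. For $r=6,7,8$ it is $(r-1)/(r+1)<0.123r$.

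For $r=4,5$ we integrate Plackett's identity from $1/2$. Since $\rho/(1+2\rho)\ge1/4$ for $\rho\ge1/2$, we get
$$P_r(\rho)\ge\frac1{r+1}+\binom r2P_{r-2}(1/4)\,\frac{\arcsin\rho-\pi/6}{2\pi}.$$
Now $P_2(1/4)>0.29$ and $\arcsin0.66-\pi/6>0.197$, so $P_4(0.66)>0.2545$. Also $P_3(1/4)>0.185$ and $\arcsin0.6-\pi/6>0.119$, so $P_5(0.6)>0.2$. The two probabilities are therefore below $0.491$ and $0.6$, respectively. □

*Proof of Theorem 2.2.* Delete the hyperedges of size at least 9 and take two disjoint copies of what remains. Join each node to its copy by as many parallel edges as are needed to make its degree 4. This gives a 4-regular hypergraph $H'$ on a set $V'\supseteq V$, with hyperedges of size between 2 and 8.

Consider the following random walk on the pairs $(u,e)$, where $e$ is a hyperedge of $H'$ and $u\in e$. From $(u,e)$, choose uniformly one of the three other hyperedges $e'$ containing $u$. Then choose $u'\in e'-u$ uniformly and move to $(u',e')$. Let $\pi^j_{u,e}$ be the distribution of the node reached after $j$ steps from $(u,e)$. With $L=100$, define probability distributions on $V'$ by
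$$\nu_v^j=\frac14\sum_{e\ni v}\pi^j_{v,e},\qquad \nu_v=\frac1L\sum_{j=1}^L\nu_v^j .$$
Take independent standard Gaussian variables $g_z$ for $z\in V'$, and put
$$Z_v=\sum_{z\in V'}\sqrt{\nu_v(z)}\;g_z .$$
Each $Z_v$ is standard Gaussian.

Fix a hyperedge $e$ of $H'$, of size $r$. For $u,v\in e$ let $a_{vu}=3/4$ if $u=v$, and $a_{vu}=1/(4(r-1))$ otherwise. In the walk that defines $\nu^j_v$, the first hyperedge used is uniform among the four at $v$. Conditioning on whether it is $e$, we obtain for $v\in e$ and $j\ge1$
$$\nu_v^j=a_{vv}\,\pi^j_{v,e}+\sum_{u\in e-v}a_{vu}\,\pi^{j-1}_{u,e}.$$
Hence $\nu_v\ge\sum_{u\in e}a_{vu}\sigma_u$ pointwise, where $\sigma_u=\frac1L\sum_{j=1}^{L-1}\pi^j_{u,e}$ has total mass $0.99$. For distinct $v,w\in e$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,Z_vZ_w=\sum_z\sqrt{\nu_v(z)\nu_w(z)}\ \ge\ \sum_z\sum_{u\in e}\sqrt{a_{vu}a_{wu}}\;\sigma_u(z)=0.99\,\kappa_r .$$

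Let $X=\{v\in V:Z_v>0\}$. A hyperedge $e$ of $H$ enters $X$ with probability at most $0.123|e|$. This follows from Lemma 2.3 if $|e|\le8$, and it is trivial if $|e|\ge9$. The total size of $H$ is at most $4n$, so $\mathbb E\,d_H(X)\le0.492n$.

The distribution $\nu_v$ is supported within distance $L$ of $v$, and each node of $H'$ has at most 28 neighbours. So for each $v$, the number of $w$ for which $Z_v$ and $Z_w$ are dependent is bounded by an absolute constant. Thus $|X|$ has mean $n/2$ and variance $O(n)$, and
$$\mathbb E\Big[d_H(X)+4\,\big||X|-n/2\big|\Big]\le0.492n+O(\sqrt n).$$
Choose an outcome that does not exceed this expectation. Add or remove nodes one at a time until $n/2$ remain. Each step changes $d_H(X)$ by at most 4, so the resulting set is as required. □

**Theorem 2.4.** *For every sufficiently large $k$ there is an instance on $2k$ nodes with $m\equiv1$ in which every cover has a node of degree at least 5. All its functions have the form $p_{G,k}$ and have maximum value $k$.*

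*Proof.* Let $|V|=2k$. For each $A\subseteq V$ with $|A|=k$, let $G_A$ be the disjoint union of the complete graphs on $A$ and on $V-A$. Take all the functions $p_{G_A,k}$.

The function $p_{G_A,k}$ has value $k$ on $A$ and on $V-A$. Any other nonempty proper subset of $V$ splits one of the two cliques, so its value is at most 1. Hence the maximum is $k$, and $p_{G_A,k}(X)\le|X|$ for all $X$.

A cover $H$ satisfies $d_H(A)\ge k$ whenever $|A|=k$. If all its degrees were at most 4, Theorem 2.2 would give $k\le0.984k+C\sqrt{2k}$, which is false for large $k$. □

The example has $\frac12\binom{2k}{k}$ distinct functions. We have not tried to minimize this number.

### 2.2 Degree five is enough

In view of (1), it suffices to find good expanders. Bollobás [4] showed by a first moment argument that large random 6-regular graphs have edge expansion at least 1. We use the same method with hyperedges of size four. This lowers the degree to 5, and the estimates hold for every number of nodes.

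**Lemma 2.5.** *For every $n\ge1$ there is a hypergraph $F$ on $n$ nodes, with degrees at most 5, such that $d_F(X)\ge\min\{|X|,n-|X|\}$ for every set $X$ of nodes.*

*Proof.* For $n=1$ no hyperedge is needed, and for $n=2,3$ one hyperedge suffices. Otherwise write $n=4q+s$ with $4\le s\le7$. Take five independent uniformly random partitions of the nodes into $q$ blocks of size 4 and one block of size $s$. Let $F$ consist of all these blocks.

Every set of size 1, 2 or 3 is entered by at least five hyperedges. For $4\le\ell\le n/2$, let $T_\ell$ be the expected number of $\ell$-sets $X$ with $d_F(X)\le\ell-1$. It suffices to show that $\sum_\ell T_\ell<1$.

For $0<z\le1$ define
$$Q_r(w)=1+w^r+z\sum_{j=1}^{r-1}\binom rjw^j,$$
and let $c_\ell$ be the coefficient of $w^\ell$ in $Q_4^qQ_s$. If $N$ is the number of blocks of one random partition that enter a fixed $\ell$-set, then $\mathbb E\,z^N=c_\ell/\binom n\ell$. Markov's inequality gives $T_\ell\le z^{1-\ell}c_\ell^5\binom n\ell^{-4}$.

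If each of the $s+1$ terms of $Q_s$ is at most $M$ at a point $w>0$, then $c_\ell\le MQ_4(w)^qw^{-\ell}$. Write $\alpha=\ell/n$ and $h(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. The standard estimate $\binom n\ell\ge e^{nh(\alpha)}/\sqrt{8\ell(1-\alpha)}$ (see [12, Chapter 10, Lemma 7]) now gives
$$T_\ell\le64\,\ell^2(1-\alpha)^2\,M^5\,z^{1-\ell}\,w^{-5\ell}\,Q_4(w)^{5q}\,e^{-4nh(\alpha)}.\tag{2}$$

*Case 1: $\alpha\le1/4$.* Take $w=\alpha^{1/4}\le1/\sqrt2$ and $z=w^3/8$. The numbers $7w^4/8$, $21w^5/8$ and $35w^6/8$ are less than 1, so we may take $M=1$. Moreover $64z<3$, and
$$Q_4(w)=1+\alpha+\frac\alpha8(4+6w+4w^2)\le1+2.3\alpha .$$
Since $q\le\ell/(4\alpha)$, inequality (2) gives $T_\ell\le3\ell^2B(\alpha)^\ell$, where
$$B(\alpha)=8\alpha^2\cdot(1+2.3\alpha)^{5/(4\alpha)}\cdot(1-\alpha)^{4(1-\alpha)/\alpha}.$$
On $(0,1/4]$ the logarithmic derivatives of the three factors are at least $8$, $-\frac58(2.3)^2$ and $0$. For the second factor we use that the derivative of $\ln(1+y)/y$ is at least $-1/2$ for $y>0$. Hence $B$ is increasing, and
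$$B(\alpha)\le\tfrac12(1.575)^5(0.75)^{12}<\tfrac16 .$$
This case contributes at most $\sum_{\ell\ge4}3\ell^26^{-\ell}<0.05$.

*Case 2: $1/4<\alpha\le1/2$.* Take $w=1$ and $z=1/10$, so that $Q_4(w)=3.4$. Put $\beta=3.4^{5/4}$. For $s=4,5,6,7$ we may take $M=1,\,1,\,2,\,3.5$, respectively, and in each case $M^5\beta^{-s}<1/85$. Since $64\ell^2(1-\alpha)^2\le4n^2$, inequality (2) gives
$$T_\ell\le\frac{n^2}{200}\,e^{nf(\alpha)},\qquad f(\alpha)=\ln\beta+\alpha\ln10-4h(\alpha).$$
The function $f$ is convex, with $f(1/4)<-0.14$, $f(3/8)<-0.25$ and $f(1/2)<-0.09$. Therefore
$$nf(\alpha)\le\begin{cases}-0.14n-0.88(\ell-n/4)&\text{if }\alpha\le3/8,\\ -0.09n-1.28(n/2-\ell)&\text{if }\alpha\ge3/8.\end{cases}$$
We sum the two geometric series and use $n^2e^{-cn}\le4/(ec)^2$. This case then contributes at most
$$\frac1{200}\Big(\frac{28}{1-e^{-0.88}}+\frac{67}{1-e^{-1.28}}\Big)<0.71 .$$

Altogether $\sum_\ell T_\ell<0.76$. □

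**Theorem 2.6.** *Every instance, with any number of functions and any maxima, has a cover $H$ with $d_H(v)\le5m(v)$ for all $v$. The constant 5 cannot be replaced by a smaller real number, even for instances with equal maxima.*

*Proof.* If $m=0$, the empty hypergraph is a cover. Otherwise replace each node $v$ by $m(v)$ copies, take the hypergraph of Lemma 2.5 on the copies, and identify the copies of each node again. The result has degrees at most $5m$ and satisfies $d_H(X)\ge\min\{m(X),m(V-X)\}$. It is a cover by (1). The second statement follows from Theorem 2.4. □

### 2.3 A fixed number of functions

The upper bound just proved does not use skew-supermodularity. For fixed $t$ that property lets us uncross the dual problem and reduce it to $t+1$ nodes.

A *weighting* $\lambda$ assigns nonnegative reals to the nonempty proper subsets of $V$. Let $D_\lambda(u,v)$ be the total weight of the sets containing exactly one of $u$ and $v$. For a set function $p$ that is finite on the support of $\lambda$, let $\lambda\cdot p$ be the sum of $\lambda(X)p(X)$ over that support. For a vector $x$ indexed by pairs of nodes, let $d_x(X)$ be the sum of its entries on the pairs entering $X$.

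The next lemma is standard, and part (ii) is a form of Jain's uncrossing lemma [9]. We include a proof.

**Lemma 2.7.** *Let $p$ be symmetric and skew-supermodular.*

(i) *For every weighting $\lambda$ with $\lambda\cdot p$ finite, there is a weighting $\lambda'$ with cross-free support such that $D_{\lambda'}\le D_\lambda$ and $\lambda'\cdot p\ge\lambda\cdot p$.*

(ii) *Let $x\ge0$ have support $E$ and satisfy $d_x\ge p$. Call a nonempty proper subset $X$ tight if $d_x(X)=p(X)$, and let $\chi_X\in\{0,1\}^E$ indicate the pairs entering $X$. Then there is a laminar family of tight sets whose vectors $\chi_X$ span those of all tight sets.*

*Proof.* (i) The weightings satisfying the two inequalities form a nonempty compact set. Choose one that minimizes $\sum_{u,v}D_{\lambda'}(u,v)$. Suppose that two sets $X,Y$ in its support cross. Move a small equal weight from them to $X\cap Y$ and $X\cup Y$, or to $X-Y$ and $Y-X$, whichever pair has the larger sum of $p$-values. Then $\lambda'\cdot p$ does not decrease, no value of $D_{\lambda'}$ increases, and some value decreases. This is a contradiction.

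(ii) Let $\lambda$ be supported on tight sets, and take $\lambda'$ from (i). Then
$$\lambda\cdot p=\sum_{uv\in E}x(uv)D_\lambda(u,v)\ge\sum_{uv\in E}x(uv)D_{\lambda'}(u,v)\ge\lambda'\cdot p\ge\lambda\cdot p .$$
So $\lambda'$ is supported on tight sets, and $D_{\lambda'}=D_\lambda$ on $E$. The cone generated by the vectors of all tight sets is thus the union of the finitely many cones generated by cross-free families of tight sets. One of these has the same dimension as the whole cone. To make that family laminar, complement its members that contain a fixed node. □

A *Hadamard matrix* is a square $\pm1$ matrix with orthogonal columns. The next lemma has relatives in geometry. Bohnenblust [3] bounded the Jung constant of a $t$-dimensional normed space by $2t/(t+1)$, and Dol'nikov [6] showed that $\ell_1^t$ attains this bound exactly when there is a Hadamard matrix of order $t+1$. Fekete and Meijer [7] found the ratio $3/2$ between minimum Steiner stars and maximum matchings in $\ell_1^3$. We need a weighted inequality of this kind for a sum of $t$ tree metrics.

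**Lemma 2.8.** *For each $t\ge1$ there is a number $\theta_t\le\frac{2t}{t+1}$, with strict inequality if no Hadamard matrix of order $t+1$ exists, for which the following holds. Let $m,y\in\mathbb R_+^V$, and let $\mathcal L_1,\dots,\mathcal L_t$ be laminar families whose members satisfy $m(X)\le m(V)/2$. Let $\lambda_i$ be a weighting supported on $\mathcal L_i$, and put $D=\sum_iD_{\lambda_i}$. If*
$$D(u,v)\le y(u)+y(v)\qquad\text{for all }u\ne v,\tag{3}$$
*then*
$$W:=\sum_i\sum_X\lambda_i(X)\,m(X)\ \le\ \theta_t\sum_vm(v)y(v).$$

*Proof.* The conclusion is linear in $m$. We may therefore assume that $m$ is a vertex of the polytope
$$\{\mu\in\mathbb R_+^V:\ \mu(V)=1,\ \ \mu(X)\le1/2\text{ for all }X\in\mathcal L_1\cup\dots\cup\mathcal L_t\}.$$
Delete the nodes with $m(v)=0$ and replace all sets by their traces, dropping empty sets and adding the weights of sets that become equal. Then $m$ is a strictly positive vertex of the new polytope.

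Distinct members of $\mathcal L_i$ with $m(X)=1/2$ cannot be nested, so they are complementary. Each family thus contributes at most one independent equation besides $\mu(V)=1$. It follows that $s:=|V|\le t+1$.

Up to isomorphism, only finitely many choices of $(V,\mathcal L_1,\dots,\mathcal L_t,m)$ remain. For each, consider the linear program in the nonnegative variables $\lambda_i$ and $y$ that maximizes $W$ subject to (3) and $\sum_v m(v)y(v)\le1$. We show that its feasible points satisfy $W\le2t/(t+1)$, with equality only if a Hadamard matrix of order $t+1$ exists. The optima are then attained, and by homogeneity the largest of them can serve as $\theta_t$.

Fix $u\in V$. For any member $X$ of one of the families, $m(X)$ is at most the $m$-value of the side of $\{X,V-X\}$ that avoids $u$. Hence
$$W\le\sum_{v\ne u}m(v)D(u,v)\le\sum_{v\ne u}m(v)\big(y(u)+y(v)\big)\le1+\big(1-2m(u)\big)y(u).\tag{4}$$
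If some $m(u)\ge1/2$, then $W\le1$. This reaches $2t/(t+1)$ only for $t=1$, and a Hadamard matrix of order 2 exists.

Otherwise $s\ge3$. Let $\delta=\min_u(1-2m(u))y(u)$. The function $a/(1-2a)$ is strictly convex on $[0,1/2)$, so
$$1\ge\sum_um(u)y(u)\ge\delta\sum_u\frac{m(u)}{1-2m(u)}\ge\delta\,\frac{s}{s-2}.\tag{5}$$
Therefore $W\le1+\delta\le2-2/s\le2t/(t+1)$.

Suppose that $W=2t/(t+1)$. Then $s=t+1$, and equality in (5) gives $m\equiv1/s$ and $y\equiv1$. So (4) holds with equality throughout, for every $u$. This means that $D(u,v)=2$ for all $u\ne v$, and that every set of positive weight has size $s/2$.

Consequently each $\lambda_i$ is supported on the two sides of a single bisection. Let $a_i\in\{\pm1\}^V$ be its sign vector, chosen as any balanced vector if $\lambda_i=0$. Let $\Lambda_i$ be the total weight of $\lambda_i$. The equations $D(u,v)=2$ say that
$$\sum_i\Lambda_ia_ia_i^{T}=4I+\Big(\sum_i\Lambda_i-4\Big)\mathbf 1\mathbf 1^{T}.$$
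Multiplying by $\mathbf 1$ gives $\sum_i\Lambda_i-4=-4/s$. The square matrix $N$ with columns $\sqrt{\Lambda_i}\,a_i$ and $(2/\sqrt s)\mathbf 1$ therefore satisfies $NN^T=4I$, and hence $N^TN=4I$. Thus $\mathbf 1,a_1,\dots,a_t$ are the columns of a Hadamard matrix. □

**Lemma 2.9.** *Every instance with $t$ functions has a cover $H$ with $d_H(v)\le\theta_tm(v)+12t+6$ for all $v$.*

*Proof.* Let $S$ be the support of $m$. If $|S|\le1$, the empty hypergraph is a cover by (1). Otherwise replace $p_i$ by the function $X\mapsto\max\{p_i(Z):Z\cap S=X\}$ on $S$. These functions form an instance on $S$, and its covers also cover the original instance. So we may assume $m>0$.

We first show that the polytope
$$\Pi=\{x\ge0:\ d_x\ge p_i\text{ for all }i,\ \ d_x(v)\le\theta_tm(v)\text{ for all }v\}$$
is nonempty, where $x$ is indexed by the pairs of nodes. If it is empty, Farkas' lemma gives weightings $\lambda_i$ and a vector $y\ge0$ satisfying (3) and
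$$\sum_i\lambda_i\cdot p_i>\theta_t\sum_vm(v)y(v).$$
By Lemma 2.7(i) the supports may be taken cross-free. After complementing sets where necessary, all their members satisfy $m(X)\le m(V)/2$. Since $m>0$, two such sets with union $V$ are disjoint, so the supports are laminar. As $p_i(X)\le m(X)$, this contradicts Lemma 2.8.

Let $x$ be a vertex of $\Pi$, with support $E$. By Lemma 2.7(ii), $x$ is the unique solution in $\mathbb R^E$ of equations that prescribe $d_x$ on the members of $t$ laminar families. (The tight degree constraints correspond to singletons, which can be added to one of the families.) The columns of this system are linearly independent.

Let $U\subseteq V$, and restrict the system to the columns of the edges inside $U$. A row then depends only on the trace of its set on $U$, and a laminar family has at most $2|U|$ distinct nonempty traces. So $U$ induces at most $2t|U|$ edges of $E$. By Hakimi's theorem [8], a graph with this property has an orientation with all out-degrees at most $2t$.

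For each node $v$, round the values of $x$ on the edges with head $v$ up or down so that their sum changes by less than 1. The rounded values are the edge multiplicities of a graph $G$.

The edges entering a set $X$ are obtained from those with head in $X$ by adding and removing edges with tail in $X$. The rounding error on the edges with head in $X$ is at most $|X|$ in total. At most $2t|X|$ edges have their tail in $X$. Applying the same argument to $V-X$, we get
$$|d_G(X)-d_x(X)|\le(2t+1)\min\{|X|,|V-X|\}.$$
Add to $G$ a total of $2t+1$ copies of the hypergraph of Lemma 2.5 on $V$. The result $H$ satisfies $d_H\ge d_x\ge p_i$ for all $i$, and $d_H(v)\le\theta_tm(v)+6(2t+1)$. □

**Lemma 2.10.** *Suppose that a Hadamard matrix of order $t+1$ exists, where $t\ge1$. For every integer $M\ge1$ there is an instance on $t+1$ nodes, with $m\equiv M$, in which every cover has total size at least $2tM$. Its $t$ functions have the form $p_{G,k}$ and have equal maxima.*

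*Proof.* Put $n=t+1$ and $k=Mn/2$. Normalize the matrix so that one column is $\mathbf 1$, and let $V$ be its set of rows. The positive entries of the other columns define sets $A_1,\dots,A_t$ of size $n/2$. The rows are orthogonal, so any two nodes are separated by exactly $n/2$ of these sets.

Let $G_i$ consist of the complete graphs on $A_i$ and on $V-A_i$, with every edge taken $k$ times. Then $p_{G_i,k}$ equals $k=m(A_i)$ on $A_i$ and on $V-A_i$, and is nonpositive elsewhere. So these functions form an instance with equal maxima.

Order the nodes of a hyperedge $e$ cyclically. If $e$ enters $A_i$, then $A_i$ separates at least two of the $|e|$ consecutive pairs. Hence $e$ enters at most $|e|n/4$ of the sets $A_i$. A cover $H$ has $\sum_id_H(A_i)\ge tk$, so its total size is at least $4tk/n=2tM$. □

Let $\gamma_t$ be the infimum of the numbers $\gamma$ with the following property: for some constant $C$, every instance with $t$ functions and equal maxima has a cover with $d_H(v)\le\gamma\,m(v)+C$ for all $v$. Theorem 2.1 gives $\gamma_1=\gamma_2=1$.

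**Theorem 2.11.** *Every instance with $t$ functions has a cover $H$ with*
$$d_H(v)\le\frac{2t}{t+1}\,m(v)+12t+6\qquad\text{for all }v\in V.$$
*Moreover, $\gamma_t=\frac{2t}{t+1}$ if and only if a Hadamard matrix of order $t+1$ exists.*

*Proof.* Lemmas 2.8 and 2.9 give the degree bound. They also give $\gamma_t\le\theta_t<2t/(t+1)$ when there is no such matrix. When there is one, every cover in Lemma 2.10 has a node of degree at least $\frac{2t}{t+1}M$, and $M$ can be arbitrarily large. □

For example, $\gamma_3=3/2$ and $\gamma_7=7/4$. Since $\gamma_t$ is nondecreasing and Hadamard matrices exist for all powers of two, $\gamma_t$ tends to 2. Theorem 2.4 shows that the additive term cannot be omitted for large $t$. We do not claim that $12t+6$ is optimal.

## 3 Applications

We now translate the results to the augmentation problems of [2], and then consider the total size.

### 3.1 Simultaneous augmentation of several hypergraphs

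Local edge-connectivity augmentation of hypergraphs, node-to-area augmentation, and global arc-connectivity augmentation of mixed hypergraphs by undirected hyperedges all amount to covering a symmetric skew-supermodular function [2, Section 3]. If such a function $p$ has a cover with degrees at most $m$, then $p(X)\le m(X)$ for all $X$. Section 2 therefore gives the following.

**Corollary 3.1.** *Consider $t$ problems of these types on a common node set, each solvable by adding a hypergraph with degrees at most $m$. Then they have a common solution with degrees at most $5m$, and also one with degrees at most $\frac{2t}{t+1}m+12t+6$.*

*The factor 5 is best possible for all sufficiently large $t$. The coefficient $\frac{2t}{t+1}$ is best possible whenever a Hadamard matrix of order $t+1$ exists. Both lower bounds already hold for making $t$ graphs, each with two components, $k$-edge-connected for a common $k$.*

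### 3.2 Covers of minimum total size

Let $\tau$ be the minimum of $m(V)$ over the vectors $m$ that form an instance with $p_1,\dots,p_t$, and assume $0<\tau<\infty$. Let OPT be the minimum total size of a cover. Always $\mathrm{OPT}\ge\tau$, and Theorem 2.1 gives equality for two functions with equal maxima.

**Corollary 3.2.** *For $t$ symmetric skew-supermodular functions with $0<\tau<\infty$,*
$$\mathrm{OPT}\le\min\Big\{2\tau-2,\ \ \frac{2t}{t+1}\,\tau+(12t+6)|V|\Big\}.$$
*If a Hadamard matrix of order $t+1$ exists, there are examples on $t+1$ nodes with equal maxima, arbitrarily large $\tau$ and $\mathrm{OPT}\ge\frac{2t}{t+1}\tau$. In that case there is also an example with equal maxima and $\mathrm{OPT}=2\tau-2=2t$.*

*Proof.* Let $m$ attain $\tau$, and choose $u$ with $m(u)\ge1$. Join each $v\ne u$ to $u$ by $m(v)$ parallel edges. By (1) this star is a cover, and its total size is at most $2\tau-2$. The other upper bound follows by summing the degrees in Theorem 2.11.

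In Lemma 2.10 we have $\tau=2k=(t+1)M$, because $A_1$ and $V-A_1$ both have value $k$. This gives the first family of examples, and the case $M=1$ gives the last one. □

Over all $t$, the supremum of the loss factor is thus 2 for the total size and 5 for the degrees.
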